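# Envelope Leap Algorithm: the Optimal Rate of Global Minimization for Functions with a Nonnegative n-th Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikitin's Leap Gradient Algorithm seeks the global minimum of a univariate function by recursion on divided differences. The recursion has bounded depth when $f^{(n)}\ge0$, and the method terminates on polynomials. This paper replaces finite termination by the optimal rate, for all functions satisfying that sign condition. Relative accuracy $\varepsilon$ is reached with $O(n^{-1}\ln(1/\varepsilon)+n^2\ln n)$ function values by a deterministic algorithm, and with $O(n^{-1}\ln(1/\varepsilon)+n\ln^3n)$ by a randomized one. Every algorithm needs $\Omega(n^{-1}\ln(1/\varepsilon)+n/\ln n)$ values. All constants are absolute, and no bound on $f$ or its derivatives is required.

## 1 Introduction

The cost of locating the global minimum of a function on an interval depends on what is known about the function beforehand. This paper studies the case where the only information is the sign of one derivative.

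The methods of Piyavskii [12] and Shubert [15] use a Lipschitz constant. More generally, under a bound on the $r$-th derivative the worst-case cost is of order $\varepsilon^{-1/r}$ [10]. Choi, Ding, Hickernell and Tong [4] dispense with a known bound on a cone of non-spiky functions, at cost $O(\varepsilon^{-1/2})$.

Logarithmic cost is classical for convex functions [6], [8]. Orseau and Hutter [11] accelerate the convex search with secant envelopes. Convexity, or information on a higher derivative, also speeds up the search for a root [5], [7], and Wang, Chen and Xia [17] recently found the minimax rates for roots of monotone concave functions. Zhou and Suzuki [18] show that a stationary point of a smooth function costs $\Theta(\ln(1/\varepsilon))$ values. None of these searches has to choose among competing local minima.

Nikitin's Leap Gradient Algorithm (LGA) [9] makes that choice by minimizing successive divided differences. By Theorem 2 of [9], an iteration needs at most $n-1$ recursive steps if $f^{(n)}\ge0$. By Theorem 3 of [9], LGA finds the global minimum of a polynomial in finitely many steps. No rate is given, and descent with step $h$ takes order $1/h$ evaluations even on a decreasing function.

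Call a continuous function on $[0,1]$ *$n$-convex* if all its divided differences on $n+1$ points are nonnegative. For $f\in C^n$ this means $f^{(n)}\ge0$. Call $x$ an *$\varepsilon$-minimizer* if
$$f(x)-\min f\le\varepsilon\operatorname{osc}f,\qquad \operatorname{osc}f=\max f-\min f.$$
Let $N_{\rm det}(n,\varepsilon)$ be the least number of adaptive exact evaluations that suffices to return an $\varepsilon$-minimizer of every $n$-convex function. Define $N_{\rm ran}(n,\varepsilon)$ likewise for randomized algorithms with success probability at least $2/3$. The main result (Theorems 6 and 7) is that, with absolute constants $C_1,C_2>0$, for all $n\ge2$, $0<\varepsilon\le1/4$ and $L=\ln(1/\varepsilon)$,
$$C_1\Big(\frac Ln+n\Big)\le N_{\rm det}(n,\varepsilon)\le C_2\Big(\frac Ln+n^2\ln n\Big),\tag{1}$$
$$C_1\Big(\frac Ln+\frac n{\ln n}\Big)\le N_{\rm ran}(n,\varepsilon)\le C_2\Big(\frac Ln+n\ln^3n\Big).\tag{2}$$

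So once $N$ exceeds a constant multiple of $n^2\ln n$, the best worst-case error after $N$ evaluations is $\exp(-\Theta(nN))$. A larger $n$ allows more local minima, yet each further digit of accuracy becomes cheaper. The bounds (2) determine the randomized cost up to powers of $\ln n$ for all $n$ and $\varepsilon$. The case $n=2$ is classical, and I know of no earlier determination of the dependence on $n$.

The upper bounds are attained by a new method, the Envelope Leap Algorithm (ELA). Only evaluations are counted, and nothing is claimed about arithmetic cost or rounding errors. The exact order of the additive terms in (1) and (2) is left open.

The paper is organized as follows.

Section 2 introduces the envelopes and confines the search to $n$ cells.

Section 3 disposes of all but a bounded number of cells at a quadratic rate.

Section 4 shows that descent seldom leads away from a global minimizer.

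Section 5 describes ELA and proves the upper bounds.

Section 6 proves the lower bounds.

## 2 Envelopes: where the global minimum can lie

Throughout, $f$ is $n$-convex, $m=n-1$ and $d(x)=\min(x,1-x)$. For a finite set $Z$, write $f[Z]$ for the divided difference, $p_Z$ for the interpolating polynomial, and $\omega_Z(x)=\prod_{z\in Z}(x-z)$. We use the standard identities
$$f(x)-p_Z(x)=f[Z,x]\,\omega_Z(x),\qquad f[Z]=\sum_{z\in Z}\frac{f(z)}{\omega_{Z\setminus z}(z)},\tag{3}$$
$$f[Z,v]-f[Z,u]=(v-u)f[Z,u,v].\tag{4}$$
We also use the following classical facts [3], [13]. The first three follow from (4).

- **(P1)** Divided differences of $f$ on $n$ points are nondecreasing in each point.
- **(P2)** For a finite set $Y$, the map $v\mapsto f[Y\setminus v]$ is the restriction to $Y$ of an affine function.
- **(P3)** A function on a finite set is $n$-convex if its divided differences on $n+1$ consecutive points are nonnegative.
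- **(P4)** If $n\ge3$, then $f\in C^1(0,1)$ and $f'$ is $(n-1)$-convex.

**Example 1.** If $\deg p<n$ and $\nu$ is a finite positive measure on $[0,1]$, then $p(x)+\int(x-s)_+^m\,d\nu(s)$ is $n$-convex. Thus the class is infinite-dimensional, its members may have about $n/2$ local minima, and their slopes are not bounded in terms of their oscillation.

**Theorem 1.** *Let $\operatorname{osc}f\le1$ and $B=(50n)^n$.*

*(a) If $|Z|=n$, then $f-p_Z$ is monotone on $[0,\min Z]$ and on $[\max Z,1]$.*

*(b) If $u\in(0,1)$, $1\le j\le m$, and $Z$ consists of $j+1$ points within $d(u)/2$ of $u$, then $|f[Z]|\le B\,d(u)^{-j}$.*

*(c) If $0<\delta<1/4$, the minimum of $f$ on $\{0,1\}\cup[\delta,1-\delta]$ is at most $\min f+B\delta$.*

**Proof.** We may assume $|f|\le1$.

(a) Take $z\in Z$ and $Z'=Z\setminus z$. Then $f(x)-p_Z(x)=(f[Z',x]-f[Z',z])\,\omega_{Z'}(x)$. On either interval both factors keep their signs, and their moduli do not decrease as $x$ moves away from $Z$.

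(b) Map $[u-d(u),u+d(u)]$ affinely onto $[-2,2]$. Let $M_j$ be the supremum of $|f[Z]|$ over sets of $j+1$ points in $[-1,1]$. On $j+1$ points with equal spacing $1/n$, the divided difference is at most $(2n)^j/j!\le e^{2n}$ in modulus. Comparison with such sets in $[-2,-1)$ and $(1,2]$ gives $M_m\le e^{2n}$, by (P1).

For $j<m$, turn $Z$ into such a set in $[-1,1]$, one point at a time. By (4), $M_j\le e^{2n}+2nM_{j+1}$. Hence $M_j\le e^{2n}(3n)^{m-j}$. Scaling back contributes $(2/d(u))^j$, and $6e^2<50$.

(c) Take $n$ points $Z\subset[1/4,3/4]$ with spacing $1/(2n)$. Newton's formula gives $|p_Z'|\le ne^{4n}\le B$ on $[0,1]$. By (a), $f\ge\min(f(0),f(\delta))-B\delta$ on $[0,\delta]$. The other end is treated in the same way. **Q.E.D.**

From now on put
$$\theta=\varepsilon/5,\qquad\delta=\theta/B,\qquad K=[\delta,1-\delta],\qquad\Lambda=\ln(1/\delta)=\ln(5/\varepsilon)+n\ln(50n).$$
A *node* is a point where $f$ has been evaluated. We start with $\max(4,n+1)$ nodes, including $0,\delta,1-\delta,1$. For $x$ not a node, define the envelopes
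$$\underline f(x)=\max\{p_Z(x):\omega_Z(x)>0\},\qquad\overline f(x)=\min\{p_Z(x):\omega_Z(x)<0\},$$
where $Z$ runs over the sets of $n$ nodes. At nodes let both equal $f$. By (3), $\underline f\le f\le\overline f$.

From $n+1$ nodes containing $0$ and $1$, delete either $0$ or $1$. This gives two sets whose $\omega_Z(x)$ have opposite signs, and both can contain any prescribed interior node. Hence the envelopes are finite and continuous on $K$.

Let $\eta$ be $\theta$ times the oscillation of the initial values. If $\eta=0$, the envelopes show that $f$ is constant, and we stop. Otherwise $0<\eta\le\theta\operatorname{osc}f$. Define the *level* and the *uncertain set* by
$$y=\min_K\overline f-\eta,\qquad A=\{x\in K:\underline f(x)\le y\}.$$
The set $A$ is compact and shrinks as nodes are added. It contains no node, because $f>y$ at the nodes in $K$. For $x\in A$ we have $\underline f(x)\le y<\overline f(x)$, so
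$$(y-p_Z(x))\,\omega_Z(x)\ge0\quad\text{for every set $Z$ of $n$ nodes.}\tag{5}$$
In other words, the data remain $n$-convex if the value $y$ is assigned to one point of $A$.

**Theorem 2.** *The set $A$ meets at most $n$ of the gaps between consecutive nodes. If $K$ is cut into $M$ intervals, called cells, then $n\lceil\log_2M\rceil$ evaluations suffice to cover $A$ by at most $n$ cells whose endpoints are nodes.*

**Proof.** If the first claim fails, there are $x_0<z_1<x_1<\dots<z_n<x_n$ with $x_i\in A$ and nodes $Z=\{z_i\}$. By (5), $p_Z-y$ alternates weakly in sign at $n+1$ points. Its degree is less than $n$, so it vanishes identically. This contradicts $f(z_1)>y$.

For the second claim, start with one block consisting of all cells. Repeatedly split each block that meets $A$ and has more than one cell, by evaluating $f$ at a middle cell boundary. At most $n$ blocks meet $A$ at any time. **Q.E.D.**

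## 3 Refinement procedure

Let $n\ge32$. Suppose that $A$ is covered by at most $n$ cells whose endpoints are nodes. Suppose also that each cell $I$ has one of eight colours and a radius $r_I$, with
$$2|I|\le r_I\le d(\min I),\qquad\operatorname{dist}(I,I')\ge3r_I\ \text{ for every other cell $I'$ of the same colour.}\tag{6}$$
Call $I$ *$(j,t)$-thin* if there are $z_1,\dots,z_j\in I$, not necessarily distinct, such that
$$\prod_{i=1}^j\frac{|x-z_i|}{r_I}\le t\qquad\text{for all }x\in A\cap I.$$
For $j=0$ and $t<1$ this means $A\cap I=\emptyset$.

The procedure tries to square $t$ in every round, and adjusts $j$ according to the outcome. Adjusting a parameter by success or failure is familiar from quadratic root refinement [1], [14]. Here the cells share a budget of evaluations.

**Refinement procedure.** A cell is discarded as soon as it misses $A$.

- **STEP 0.** Give each cell $j=\lceil\log_2 2n\rceil$ and $t=2^{-j}$. Put $R=\lceil\log_2\log_2(1/\delta)\rceil$. Perform $2R$ rounds of STEPS 1–3.
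- **STEP 1.** In each cell $I$ evaluate $f$ at $6j$ distinct points. Of these, $j$ lie to the left of $A\cap I$ and $j$ to its right; they are the *guards*. The other $4j$ form a set $W_I$ with $|\omega_{W_I}|\le2t^4r_I^{4j}$ on $A\cap I$.
- **STEP 2.** Recompute $A$. If $I$ is $(\lfloor j/2\rfloor,t^2)$-thin, replace $(j,t)$ by that pair. Otherwise $I$ *fails*. A failing cell receives the pair $(2j,t^2)$ if $8j\le m$. If $8j>m$, it keeps its pair and is said to *stall*.
- **STEP 3.** If $t\le\delta$, *close* the cell. To do so, choose a set $Z$ of $j$ points of $I$ with $|\omega_Z|\le2\delta r_I^j$ on the current set $A\cap I$. Evaluate $f$ on $Z$. Then leap to a minimizer of $p_Z$ on that set $A\cap I$, evaluate $f$ there, and remove the cell.

By induction, each remaining cell is $(j,t)$-thin and satisfies
$$1\le j\le m/4,\qquad t\le2^{-j},\qquad t\le1/(2n).\tag{7}$$
The sets $W_I$ and $Z$ are obtained by slightly perturbing the points $z_i$, taken four times and once respectively. There is room for the guards because $A$ is compact and misses the endpoints of $I$.

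**Theorem 3.** *In each round, the sum of the numbers $j$ used in STEP 1 by the failing cells is less than $32n$.*

**Proof.** Suppose that the sum is at least $4n$ for one colour, and consider only the failing cells of that colour. The nodes, $A$ and $y$ are those of STEP 2. Put $F=f-y$.

*Choice of points.* Take $e_-\in A$ in the leftmost cell. Then take the shortest run of following cells whose $j$ sum to at least $n/4$, and a set $P_-$ of $n$ nodes in this run. By (7), the leftmost cell and the run have total $j$ less than $3n/4$. Choose $e_+$ and $P_+$ in the same way from the right. The remaining *middle* cells have total $j$ greater than $2n$.

Since a middle cell $I$ fails, $A\cap I$ has more than $\lfloor j/2\rfloor$ points. Choose a Fekete set in it, that is, $\lfloor j/2\rfloor+1$ points maximizing the product of their mutual distances. Each of them maximizes on $A\cap I$ the product of the distances to the others. By failure, that product exceeds $t^2r_I^{\lfloor j/2\rfloor}$.

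The Fekete sets have more than $n$ points in total. Let $X$ consist of $m$ of them. Distances within $I$ are at most $r_I$, so for $x\in X\cap I$ and $s=|X\cap I|$ we have
$$s\le j,\qquad|\omega_{(X\cap I)\setminus x}(x)|>t^2r_I^{s-1}.\tag{8}$$

Let $\Sigma$ consist of $e_\pm$, $P_\pm$, $X$ and the nodes in the middle cells. Let $G=F$ on $\Sigma$, except that $G(e_\pm)=0$. The only sets of $n+1$ consecutive points affected by this change are $\{e_-\}\cup P_-$ and $P_+\cup\{e_+\}$. By (5) and (P3), $G$ is $n$-convex on $\Sigma$. For a set $Z$ of $m$ points of $\Sigma\setminus\{e_\pm\}$, put
$$D(Z)=G[e_-,Z,e_+]\ge0.$$

*Two inequalities.* If $Z'$ arises from $Z$ by replacing $v$ with $z$, then
$$D(Z')\le D(Z)\max_{e\in\{e_-,e_+\}}\frac{|v-e|}{|z-e|}.\tag{9}$$
Indeed, let $Y=Z\cup\{z,e_-,e_+\}$. By (P2) and $n$-convexity, $G[Y\setminus u]=\alpha(u-e_-)+\beta(e_+-u)$ with $\alpha,\beta\ge0$. Now compare $u=v$ with $u=z$.

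Next, let $x\in X$ and let $Z$ consist of $m$ nodes in the middle cells. Take $z_\pm\in P_\pm$. By (P1), $F[Z,x]$ lies between $F[Z,z_-]$ and $F[Z,z_+]$. By (5) this remains true if $F(x)$ is replaced by $0$. The two bounds lie between $G[Z,e_-]$ and $G[Z,e_+]$. Hence (3) and (4) give
$$|F(x)|\le(e_+-e_-)\,D(Z)\,|\omega_Z(x)|.\tag{10}$$

It follows that $D(X)>0$. Otherwise every $D(Z)$ vanishes by (9), and $F=0$ on $X$ by (10). Replacing one point of $X$ by a node $z$ then gives a nonzero $D$, because $F(z)>0$. This is a contradiction.

Expand $D(X)$ by (3). At most $m$ terms are nonzero, so some $x\in X$ satisfies
$$m|F(x)|\ge D(X)(x-e_-)(e_+-x)\,|\omega_{X\setminus x}(x)|.$$
Let $I$ be its cell, with parameters $r,j,t,s$, and put $\Pi=|\omega_{X\setminus I}(x)|$. By (6), $(x-e_-)(e_+-x)\ge r(e_+-e_-)$. With (8) and (10) this yields
$$t^2r^s\,\Pi\,D(X)\le m\,D(Z)\,|\omega_Z(x)|\tag{11}$$
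for every set $Z$ of $m$ nodes in the middle cells.

*A set $Z$ that violates (11).* Transform $X$ by replacements of three kinds, using (9) for each.

1. Replace the $s$ points of $X\cap I$ by points of $W_I$. By (6), each replacement multiplies $D$ by at most $2$.
2. Replace $4j-s$ points $v\in X\setminus I$ by the remaining points $z$ of $W_I$. This is possible since $4j\le m$. By (6), each replacement multiplies $D$ by at most
$$\max_e\frac{|v-x|+|x-e|}{|z-e|}\le\frac{|v-x|}{3r}+2\le\frac{|v-x|}r.$$
3. Replace the other points $v$ by distinct guards $z$ of their own cells, on the side facing $x$. Since $z$ lies between $x$ and $v$, each replacement multiplies $D$ by at most $|v-x|/|z-x|$.

The resulting set satisfies
$$D(Z)|\omega_Z(x)|\le2^sr^{s-4j}\,\Pi\,D(X)\,|\omega_{W_I}(x)|\le2^{s+1}t^4r^s\,\Pi\,D(X).$$
Now (11) gives $1\le(2mt)(2^st)$, which contradicts (7). **Q.E.D.**

**Theorem 4.** *The refinement procedure uses $O(n\ln\Lambda)$ evaluations and leaves at most $576$ cells. When a cell $I$ is closed, the value found by the leap is at most $\min_{A\cap I}f+4\theta\operatorname{osc}f$.*

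**Proof.** Let $\mu$ be the sum of $j$ over all cells. Initially $\mu=O(n\ln n)$. By Theorem 3, a round replaces $\mu$ by at most $\mu/2+64n$. A round costs $O(\mu)$ evaluations, so the total is $O(n\ln n+nR)=O(n\ln\Lambda)$.

A stalling cell has $j>m/8>n/9$. Hence fewer than $288$ cells stall in any round. After $R$ squarings we have $t\le\delta$, so a cell that survives $2R$ rounds has stalled more than $R$ times. There are at most $576$ such cells.

At closure, (3), (6) and Theorem 1(b) give $|f-p_Z|\le2B\delta\operatorname{osc}f=2\theta\operatorname{osc}f$ on $A\cap I$. The last claim follows. **Q.E.D.**

## 4 Intervals where descent leads away from the global minimum

Theorem 1 of [9] relates the number of leaps to the number of inflection points. We also need to control the size of the intervals on which descent goes the wrong way. The sums $g_i$ below are the forces in Stieltjes' electrostatic model [16].

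**Theorem 5.** *Let $n\ge3$, and let an interior point $c$ of $K$ minimize $f$ on $K$. Then*
$$E=\{x\in\operatorname{int}K:(x-c)f'(x)<0\}$$
*has at most $2n$ components, and*
$$\int_E\frac{dx}{|x-c|}\le H:=4(1+\ln n)^2.$$

**Proof.** By (3), an $(n-1)$-convex function cannot alternate strictly in sign at $n+1$ points. Apply this to $f'$ plus or minus a small constant, using (P4). It follows that $\{f'<0\}$ and $\{f'>0\}$ each have at most $n$ components. This proves the first claim.

Put $k=\lfloor n/2\rfloor$ and $q=2(1+\ln n)$. It suffices to bound the integral on each side of $c$ by $q\ln(k+1)$. Suppose that this fails on one side. Then that side contains $v_1,\dots,v_{k+1}\in E$ whose distances $d_i=|v_i-c|$ satisfy
$$d_j/d_i\ge(j/i)^q\ge1+q(j-i)/i\qquad(j>i).$$
Consequently
$$\sum_{j>i}\frac{d_i}{d_j-d_i}\le\frac iq(1+\ln k)\le\frac i2.\tag{12}$$

Take $c$ as a simple knot and $v_1,\dots,v_k$ as double knots. If $n$ is odd, add a simple knot $u$ to the left of all of them: $u=\delta$ if the $v_i$ lie to the right of $c$, and $u=v_{k+1}$ otherwise. There are $n+1$ knots, counted with multiplicity. The divided difference of $F=f-f(c)$ on them is nonnegative, being a limit of ordinary divided differences.

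In its expansion, $c$ contributes $0$. The knot $u$, if present, contributes $F(u)\ge0$ divided by a product of an odd number of negative factors. Let $\Omega_i(x)$ be the product of $x-z$ over the knots $z\ne v_i$, with multiplicity. The double knot $v_i$ contributes
$$\Big(\frac F{\Omega_i}\Big)'(v_i)=\frac{(v_i-c)F'(v_i)-g_iF(v_i)}{(v_i-c)\,\Omega_i(v_i)},\qquad g_i=(v_i-c)\frac{\Omega_i'(v_i)}{\Omega_i(v_i)}.$$
The denominator is positive. By (12),
$$g_i\ge1+2(i-1)-2\sum_{j>i}\frac{d_i}{d_j-d_i}\ge i-1\ge0.$$
Since $v_i\in E$ and $F(v_i)\ge0$, each of these contributions is negative. So the divided difference is negative, a contradiction. **Q.E.D.**

## 5 ELA: global minimum of an n-convex function

ELA alternates refinement with bisection in the few cells that refinement leaves. A bisection step costs two evaluations, and a depth of $O(\Lambda/m)$ steps is enough for interpolation to finish the search. Ending a bisection by local interpolation is also used in [18].

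Let $n\ge32$. Put $S=\lceil2n+H\rceil$ in the deterministic version and $S=\lceil36H+3\rceil$ in the randomized one. Put
$$Q=\lceil4(\Lambda/m+2)/S\rceil,\qquad\gamma=\tfrac12\delta^{1/m}.$$

**Envelope Leap Algorithm (ELA).**

- **STEP 0.** Evaluate $f$ at the initial nodes and set $T=\{0,1\}$. Perform $2S$ stages of STEPS 1–4, then go to STEP 5.
- **STEP 1.** Let $w(x)=\max(\operatorname{dist}(x,T),\gamma\delta/2)$. Cut $K$ at the points $x_0=\delta$, $x_{i+1}=x_i+w(x_i)/100$, truncating the last cell. The cell starting at $x_i$ has radius $w(x_i)/50$ and colour $i\bmod8$. Use Theorem 2 to cover $A$ by at most $n$ cells.
- **STEP 2.** Apply the refinement procedure.
- **STEP 3.** In each remaining cell $I$, set $J=I$ and $h=3^{-D}|I|/(24nSQ)$, and repeat the following $Q$ times. Let $x$ be the midpoint of $J$ or, in the randomized version, a uniform point of its middle third. If $f(x+h)<f(x)$, replace $J$ by $J\cap[x,1]$. Otherwise replace it by $J\cap[0,x+h]$.
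- **STEP 4.** Add the midpoint $\tau$ of each final $J$ to $T$. Evaluate $f$ at $m$ points of $V_\tau=\{x:|x-\tau|\le\gamma d(\tau)\}$, and at a minimizer on $V_\tau$ of their interpolant.
- **STEP 5.** Evaluate $f$ at a minimizer of $\overline f$ on $K$. Return the node with the least value and **STOP**.

The cells satisfy (6). Indeed, $w\le d$ on $K$. Also $w$ is $1$-Lipschitz, so consecutive steps differ by at most one percent. Thus seven full cells next to $I$ on either side have total length at least $7(0.99)^7r_I/2>3r_I$.

Each comparison in STEP 3 multiplies $|J|$ by a factor in $[1/3,3/4]$. In particular, $h\le|J|/(24nSQ)$ throughout.

**Theorem 6.** *For all $n\ge2$ and $0<\varepsilon\le1/4$, with absolute constants,*
$$N_{\rm det}(n,\varepsilon)=O(L/n+n^2\ln n),\qquad N_{\rm ran}(n,\varepsilon)=O(L/n+n\ln^3n).$$

**Proof.** For the analysis, measure values in units of $\operatorname{osc}f$, and fix a minimizer $c$ of $f$ on $K$. Since $0$ and $1$ are nodes, by Theorem 1(c) it suffices to find a node with value at most $f(c)+4\theta$.

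If $c\notin A$ at some time, this remains so until STEP 5. Then $f(c)>y$, and STEP 5 finds a value less than $f(c)+\theta$.

For $n<32$, cut $K$ into $O(\delta^{-2})$ cells of length at most $\delta^2$, apply Theorem 2, and perform STEP 5. If $c\in A$, the endpoints of its cell have values at most $f(c)+\theta$, by Theorem 1(b). The cost is $O(L)$. Now let $n\ge32$ and run ELA.

*Cost.* In both versions $S=O(n)$, so $|T|=O(n)$ by Theorem 4. The number of cells in STEP 1 is $O(1+\int_Kdx/w)=O(n\Lambda)$. By Theorems 2 and 4, a stage costs $O(n\ln\Lambda+Q)$ evaluations. Since $\ln\Lambda\le3\ln n+\Lambda/n^3$, the total is
$$O(\Lambda/n+Sn\ln\Lambda)=O(L/n+Sn\ln n).$$

*Correctness.* Call the run *resolved* once one of the following has occurred.

1. $c\notin A$.
2. A cell $I$ is closed with $c\in A\cap I$.
3. $c\in V_\tau$ in STEP 4.
4. $f$ is constant on an interval $[x,x+h]$ tested in STEP 3.

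A resolved run succeeds. Case 1 was treated above, and case 2 is Theorem 4. In case 3 the interpolation error on $V_\tau$ is at most $B(2\gamma)^m=\theta$. In case 4, Theorem 1(a) shows that $f$ is monotone on each side of $[x,x+h]$, so one of the nodes $0,x,1$ is a global minimizer.

Consider a run while it is unresolved. Then $c$ is not a node, so Theorem 5 applies. Put $\Delta=\operatorname{dist}(c,T)$. This number starts at $d(c)$ and never increases. Moreover,
$$\Delta\ge\gamma d(c)/2,\tag{13}$$
because a closer point $\tau\in T$ would have $d(\tau)\ge d(c)/2$ and $c\in V_\tau$. Hence $w(c)=\Delta$ at the start of each stage.

The cell $I$ containing $c$ therefore has length at most $\Delta/99$, and it survives STEP 2. Let $J$ and $\tau$ be the final interval and point obtained from it. Call the stage *good* if $|\tau-c|\le2|J|$, and *bad* otherwise. A good stage multiplies $\Delta$ by at most $(3/4)^Q$. Since
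$$(3/4)^{QS}\le e^{-\Lambda/m-2}<\gamma/2,$$
(13) allows fewer than $S$ good stages. So a run that is never resolved has more than $S$ bad stages.

*Deterministic version.* In a bad stage $c\notin J$, and the endpoint of $J$ facing $c$ was created by a comparison. The tested interval lies in $J$ and, as case 4 is excluded, contains a point $v\in E$. We have
$$\tfrac34|\tau-c|\le|v-c|\le\tfrac54|\tau-c|.$$
From one stage to the next, $|\tau-c|$ falls by a factor of at least $99$. So the distances $|v-c|$ from different bad stages differ by a factor greater than $e$. A component of $E$ containing $k$ of these points contributes at least $k-1$ to the integral in Theorem 5. There are thus at most $2n+H\le S$ bad stages, and the run is resolved.

*Randomized version.* Call a comparison *tracked* if it is made while the run is unresolved and $c\in J$. The lengths of the successive tracked intervals $J_1,J_2,\dots$ decrease with ratio at most $3/4$. This also holds between stages, since the last tracked interval of a stage contains both $c$ and $\tau$. Therefore, in every run,
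$$\sum_i\frac{|E\cap J_i|}{|J_i|}=\int_E\sum_{i:\,v\in J_i}\frac{dv}{|J_i|}\le4\int_E\frac{dv}{|v-c|}\le4H.$$

Call a tracked comparison an *error* if it discards $c$ and case 4 does not occur. Then $[x,x+h]$ meets $E\cap J_i$, which has at most $2n$ components. The conditional probability of an error is thus at most $3(|E\cap J_i|+2nh)/|J_i|$.

There are at most $2SQ$ tracked comparisons, so the expected number of errors is at most $12H+1$. In an unresolved run every bad stage contains an error. By Markov's inequality, the run stays unresolved with probability at most $(12H+1)/S\le1/3$. **Q.E.D.**

## 6 Lower bounds

Part (a) below adapts the nested-interval construction for convex functions [8]. Part (c) uses a divergence argument from adaptive sensing [2].

**Theorem 7.** *For all $n\ge2$ and $0<\varepsilon\le1/4$:*

*(a) $N_{\rm ran}(n,\varepsilon)\ge L/(18n)-2$;*

*(b) $N_{\rm det}(n,\varepsilon)\ge n-1$;*

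*(c) $N_{\rm ran}(n,\varepsilon)=\Omega(n/\ln n)$.*

*These bounds hold even if the algorithm need only succeed on $C^\infty$ functions with $f^{(n)}\ge0$.*

**Proof.** (a) Put $k=\lfloor L/(6n)\rfloor-1$. We may assume $k\ge1$. To an interval $J=[a,a+h]$ assign the two children $[a,a+h/8]$ and $[a+h/4,a+3h/8]$. Also put
$$s_i(J)=a+h\Big(\frac12+\frac i{4m}\Big)\quad(0\le i\le m),\qquad\sigma_J(x)=\sum_i(x-s_i(J))_+^m.$$
The Lagrange basis polynomials $\ell_i$ of these knots satisfy $|\ell_i|\le(4m)^m/(i!\,(m-i)!)\le(8e)^m$ on $J$. For a child $J'$ define
$$\sigma_{J,J'}(x)=\sum_i\beta_i(x-s_i(J))_+^m,\qquad\beta_i=\sum_j\ell_i(s_j(J')).$$
Then $|\beta_i|\le n(8e)^m\le44^m$. Interpolation reproduces the polynomial $s\mapsto(x-s)^m$, so $\sigma_{J'}-\sigma_{J,J'}$ has compact support in the interior of $J$.

Let $J_0=[0,1]$, and let $J_l$ be a uniformly random child of $J_{l-1}$ for $l=1,\dots,k$. With $\kappa=44^{-m}$, put
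$$W=\sigma_{J_0}+\sum_{l=1}^k\kappa^l\big(\sigma_{J_l}-\sigma_{J_{l-1},J_l}\big).$$
Every truncated power has a nonnegative total coefficient. So $W$ is $n$-convex and nondecreasing, and $W(1)\le n2^{-m}\le1$.

Let $h=8^{-k}$. The function $W$ vanishes up to the midpoint of $J_k$. At the right end of $J_k$ it is at least $2\alpha$, where $\alpha=\frac12\kappa^k(h/2)^m$. Hence $f(x)=W(x)-\alpha x$ has oscillation at most $2$, and outside $J_k$ it exceeds its minimum by at least $\alpha h/2$. Since
$$\alpha h/4=352^{-mk}\,2^{-m}\,8^{-k-1}>e^{-6n(k+1)}\ge\varepsilon,$$
all $\varepsilon$-minimizers lie in $J_k$. Convolution with a sufficiently narrow smooth probability kernel makes $f$ smooth. It preserves this conclusion, $n$-convexity and the support property.

Take an algorithm with $N$ queries, and treat its output as one more query. When $x$ is queried, disclose further intervals as long as the last disclosed $J_l$ contains $x$ and $l<k$. The disclosed intervals then determine $f(x)$, so the undisclosed choices stay uniform. Each disclosure ends this loop with probability at least $1/2$. The expected number of disclosures is therefore at most $2(N+1)$. Success requires all $k$ of them, so $2k/3\le2(N+1)$. This gives (a).

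(b) Suppose that at most $n-2$ queries are made, and answer $0$ to each. Let $Z$ consist of the queries and the output. Both $\omega_Z$ and $-\omega_Z$ have degree less than $n$ and agree with the answers. The two relative errors add up to $1$, so one of them is at least $1/2$.

(c) At least one query is needed, since $x$ and $-x$ have no common $\varepsilon$-minimizer. So we may assume $k=\lfloor n/2\rfloor\ge4$.

Let $b_1,\dots,b_k$ be the Hermite–Fejér polynomials for the $k$ Chebyshev nodes of $[0,1]$ [16]. They have degree at most $2k-1$, are nonnegative on $[0,1]$ and sum to $1$, and each attains the value $1$.

Put $\beta=\sqrt{2\ln(20k)}$ and $f=\sum\xi_jb_j$. Under $P_0$ let $\xi$ be a standard Gaussian vector. Under $P_i$ shift its $i$-th coordinate by $-20\beta$.

With $P_i$-probability at least $9/10$, all coordinates are within $\beta$ of their means. In that event
$$\operatorname{osc}f\le22\beta,\qquad\min f\le-19\beta,\qquad f\ge-\beta-20\beta b_i,$$
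so $b_i>1/2$ at every $\varepsilon$-minimizer. Let $\hat x$ be the output. The events $\{b_i(\hat x)>1/2\}$ are disjoint, and the $i$-th has $P_i$-probability at least $2/3-1/10$. Hence the total variation distance between the laws of the transcript under $P_0$ and $P_i$, averaged over $i$, exceeds $0.3$.

Each evaluation is a linear measurement of $\xi$. By successive orthogonalization, we may assume that the algorithm observes $\langle u_l,\xi\rangle$ for at most $N$ adaptively chosen orthonormal vectors $u_l$. Given the past, such an observation is normal with variance $1$. Its mean is $0$ under $P_0$ and $-20\beta(u_l)_i$ under $P_i$. The chain rule for the laws of the transcript gives
$$\sum_i\mathrm{KL}(P_0\,\|\,P_i)\le200\beta^2N.$$
By the inequalities of Pinsker and Jensen, $0.09\le100\beta^2N/k$. This proves (c). **Q.E.D.**

Since $N_{\rm det}\ge N_{\rm ran}\ge1$, Theorems 6 and 7 give (1) and (2).

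## References

1. J. Abbott, Quadratic interval refinement for real roots, ACM Commun. Comput. Algebra, 48, 3–12 (2014).
2. E. Arias-Castro, E. J. Candès, M. A. Davenport, On the fundamental limits of adaptive sensing, IEEE Trans. Inform. Theory, 59, 472–481 (2013).
3. P. S. Bullen, A criterion for n-convexity, Pacific J. Math., 36, 81–98 (1971).
4. S.-C. T. Choi, Y. Ding, F. J. Hickernell, X. Tong, Local adaption for approximation and minimization of univariate functions, arXiv:1606.02766.
5. O. Gross, S. M. Johnson, Sequential minimax search for a zero of a convex function, Math. Tables Aids Comput., 13, 44–51 (1959).
6. J. Kiefer, Sequential minimax search for a maximum, Proc. Amer. Math. Soc., 4, 502–506 (1953).
7. C. A. Micchelli, W. L. Miranker, High order search methods for finding roots, J. ACM, 22, 51–60 (1975).
8. A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
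9. S. Nikitin, Leap Gradient Algorithm, arXiv:1405.5548.
10. E. Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Math., 1349, Springer (1988).
11. L. Orseau, M. Hutter, Line search for convex minimization, preprint (2023).
12. S. Piyavskii, An algorithm for finding the absolute extremum of a function, USSR Comput. Math. Math. Phys., 12, 57–67 (1972).
13. T. Popoviciu, Les fonctions convexes, Hermann, Paris (1944).
14. M. Sagraloff, When Newton meets Descartes: a simple and fast algorithm to isolate the real roots of a polynomial, arXiv:1109.6279.
15. B. Shubert, A sequential method seeking the global maximum of a function, SIAM J. Numer. Anal., 9, 379–388 (1972).
16. G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc. (1975).
17. J. Wang, H. Chen, Y. Xia, Minimax-optimal root finding for monotone concave functions, arXiv:2612.46638.
18. H. Zhou, T. Suzuki, On the complexity of finding stationary points of p-th order Hölder smooth functions in one dimension, arXiv:2610.16295.
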